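\documentclass[10pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\conv}{conv}

\makeatletter
\renewcommand\@biblabel[1]{#1.}
\makeatother

\begin{document}

\title{\bf Regularity of Robustly Quasiconvex Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent {\bf Abstract} Two regularity theorems are proved for the $\alpha$-robustly quasiconvex envelope, $\alpha>0$, of a function on a Hilbert space of dimension at least two. If the function is bounded below, and is bounded and semiconcave on balls, then on each ball an exponential of the envelope is convex. If it is also superlinear and satisfies a growth condition, which holds for instance for polynomials on $\R^n$ with positive definite leading form, then the envelope is $C^{1,1}$ on bounded sets, with dimension-free bounds. The envelope need not be $C^2$, and it need not even be differentiable in dimension one or for $\alpha=0$.
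\end{quote}

\section{Introduction}
A basic question about any notion of convexity is whether the associated envelope of a smooth function is smooth. Positive answers are given in \cite{GR,KK,OS} for convex envelopes, in \cite{BKK} for the envelopes of the vectorial calculus of variations, and in \cite{BPR} for an interpolation between convexity and quasiconvexity different from the one studied here. The robustly quasiconvex functions of Phu and An \cite{PhuAn} are those which remain quasiconvex under all linear perturbations of norm at most $\alpha$. They have first-order characterizations \cite{BGJ12,BGJ121,BKT}, and Barron, Goebel and Jensen \cite{BGJ13} characterized them by means of the degenerate elliptic operator
$$
L_\alpha(\nabla u,\nabla^2u):=\min\{\ip{\nabla^2u\,e}{e}:\ \|e\|=1,\ |\ip{\nabla u}{e}|\le\alpha\}.
$$
The obstacle problem for $L_\alpha$ serves in \cite{BGJ13} as a well-posed regularization of the problem of finding the quasiconvex envelope. To our knowledge, it has not been decided whether this regularization has differentiable solutions in several variables. In one variable it has corners, as noted by Abbasi and Oberman \cite{AO}, who proposed another regularization with smoother solutions.

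\medskip
We show that, for the envelope on the whole space and under growth conditions, these corners occur only in dimension one. Section 2 lists the assumptions and describes the envelope in terms of segments of bounded slope. Section 3 contains the two main results, both for Hilbert spaces of dimension at least two. The first one (Theorem~\ref{T1}) concerns a function which is bounded below, and is bounded and semiconcave on balls. It says that on each ball an exponential of the envelope is convex. Its proof sharpens, for envelopes, the subgradient inequality of Bui, Khanh and Tran \cite[Theorem~3.1]{BKT}. The second one (Theorem~\ref{T2}) says that, if the function is also superlinear and satisfies the growth condition (H3) below, then the envelope has a Lipschitz gradient on bounded sets. Consequently, in $\R^n$ it solves the obstacle problem for $L_\alpha$ in the pointwise sense almost everywhere. The usual proof of such a bound averages two translates of the envelope. That is not possible here, since an average of robustly quasiconvex functions need not be quasiconvex. We transport second-order information along segments instead, in the spirit of Alvarez, Lasry and Lions \cite{ALL}. The main point is to find an inequality which survives arbitrarily many such steps without loss.

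\section{Preliminaries}
Let $X$ be a real Hilbert space and let $\B_r$ be its open ball of radius $r$ centered at the origin. A function $f$ is $C$-\emph{semiconcave} on a convex set if $f-\frac C2\|\cdot\|^2$ is concave there, and $C$-\emph{semiconvex} if $-f$ is $C$-semiconcave. We write $p\in\widehat\partial f(x)$, and call $p$ a Fr\'echet subgradient, if $f(x+h)\ge f(x)+\ip ph+o(\|h\|)$. Quadratic forms on $\R^n$ are identified with symmetric bilinear forms and with symmetric matrices, so that $Q(h)=Q(h,h)=\ip{Qh}h$. An \emph{upper support} of $f$ at $x$ is a smooth function $\psi$ such that $\psi\ge f$ near $x$ and $\psi(x)=f(x)$. Finally, $t_+:=\max\{t,0\}$.

\begin{Definition}
Let $\alpha\ge0$. A function $f:X\to\R$ is
\begin{enumerate}
\item \textbf{quasiconvex} if its lower level sets are convex;
\item \textbf{$\alpha$-robustly quasiconvex} if $f+\ip v\cdot$ is quasiconvex whenever $\|v\|\le\alpha$.
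\end{enumerate}
If $\varphi:X\to\R$ is bounded below, its \textbf{$\alpha$-robustly quasiconvex envelope} $R_\alpha\varphi$ is the supremum of all $\alpha$-robustly quasiconvex functions $f\le\varphi$.
\end{Definition}
The envelope is itself $\alpha$-robustly quasiconvex, and $\inf\varphi\le R_\alpha\varphi\le\varphi$. It need not be convex. For example, along any line of unit speed the nonconvex function $3\|x\|^2+\sin\|x\|^2$ has a positive second derivative wherever its first derivative lies in $[-1,1]$, so it is its own envelope for $\alpha=1$.

We consider the following assumptions on $\varphi:X\to\R$.
\begin{itemize}
\item[(H1)] There is $a_0\ge0$ with $\varphi\ge-a_0$. For each $r>0$ there is $C_r>0$ such that, on $\B_r$, the function $\varphi$ is $C_r$-semiconcave and $\varphi\le C_r$.
\item[(H2)] $\varphi$ is superlinear: for each $L>0$ there is $a_L\ge0$ with $\varphi\ge L\|\cdot\|-a_L$.
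\item[(H3)] There are $b,c>0$ such that every $x\in X$ admits $p\in X$ with $\omega:=b+\ip px-\varphi(x)\ge1$ and
$$
\varphi(x+h)\le\varphi(x)+\ip ph+\frac{c\,\omega}2\|h\|^2\quad\text{for all sufficiently small }h.
$$
\end{itemize}
The numbers $a_L,C_r,b,c$ are called the \emph{data}. They remain valid for the restriction of $\varphi$ to any closed subspace. Note that (H1) implies continuity but allows concave corners. A $C^2$ function satisfies (H3) as soon as
$$
\|\nabla^2\varphi(x)\|\le c\,\big(b+\ip{\nabla\varphi(x)}x-\varphi(x)\big)\quad\text{for some $b,c>0$ and all }x.
$$
Thus (H1)--(H3) hold for every nonconstant polynomial on $\R^n$ with positive definite leading form. They also hold for $g+\varepsilon\|\cdot\|^2$ when $\varepsilon>0$ and $g$ is Lipschitz and semiconcave on $X$, and they are preserved by finite minima and by positive multiples. Since
\begin{equation}\label{scale}
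R_\alpha\varphi=\alpha R_1(\varphi/\alpha)\qquad(\alpha>0),
\end{equation}
it suffices to work with $\alpha=1$.

\medskip
We use the Lorentz form on $X\times\R$,
$$
\eta\big((x,z),(x',z')\big):=\ip x{x'}-zz',\qquad\eta(V):=\eta(V,V).
$$
A segment $[P_1,P_2]\subset X\times\R$ is a \emph{chord} if $\eta(P_2-P_1)\ge0$, that is, if its slope is at most one. It is \emph{null} if $\eta(P_2-P_1)=0$. For any fixed $P$, the function $\eta(\cdot-P)$ is convex on chords and affine on null chords.

\begin{Lemma}\label{chord}
A function $f:X\to\R$ is $1$-robustly quasiconvex if and only if $\epi f$ contains every chord whose endpoints lie in $\epi f$.
\end{Lemma}
\begin{proof}
A chord lies on the graph of an affine function $\ell$ with $\|\nabla\ell\|\le1$. If $f-\ell$ is quasiconvex and nonpositive at the two ends, it is nonpositive between them. Conversely, let $\|v\|\le1$ and $t:=\max_{i=1,2}(f(x_i)+\ip v{x_i})$. The points $(x_i,t-\ip v{x_i})\in\epi f$ span a chord, so $f+\ip v\cdot\le t$ on $[x_1,x_2]$.
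\end{proof}

This leads to an iteration of the kind used for directionally convex hulls \cite{MP} and for computing quasiconvex envelopes \cite{AO2,BGJ121}. Let $E_0:=\epi\varphi$, let $E_{k+1}$ be the union of all chords, possibly reduced to points, with endpoints in $E_k$, and put
$$
u_k(x):=\inf\{z:(x,z)\in E_k\}.
$$

\begin{Lemma}\label{lam}
Let $\varphi$ be bounded below. Then $u_k$ decreases pointwise to $R_1\varphi$. Moreover, $R_1\varphi(x)$ is the decreasing limit of $R_1(\varphi|_F)(x)$ along the finite-dimensional subspaces $F\ni x$, directed by inclusion.
\end{Lemma}
\begin{proof}
The set $E:=\bigcup_kE_k$ is stable under upward translations and contains every chord with endpoints in $E$. Hence $\epi(\inf_ku_k)=\bigcap_{\varepsilon>0}(E-(0,\varepsilon))$ has the latter property too. By Lemma~\ref{chord}, $\inf_ku_k\le R_1\varphi$. The same lemma gives $E_k\subset\epi R_1\varphi$ by induction, which is the reverse inequality. The second assertion follows because each point of $E$ is generated by finitely many points of $E_0$.
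\end{proof}

We recall the finite-dimensional case of the three-points lemma \cite[Lemma~2.1]{BKT}.
\begin{Lemma}\label{three}
Let $f:\R^n\to\,]-\infty,\infty]$ be proper and lower semicontinuous. If $x_1\in[x_2,y]$ and $f(x_1)>f(x_2)$, then every neighborhood of $[x_2,x_1]$ contains a point $x$ with a subgradient $\zeta\in\widehat\partial f(x)$ such that $\ip\zeta{y-x}>0$.
\end{Lemma}

Three standard facts will also be used; see \cite{CS,LL,RW}.
\begin{itemize}
\item[(F1)] A locally semiconvex function on $\R^n$ has a second-order Taylor expansion almost everywhere. It is convex if its Hessian is positive semidefinite almost everywhere.
\item[(F2)] A continuous function which is both $K$-semiconvex and $K$-semiconcave on an open ball of $X$ is Fr\'echet differentiable there, with $K$-Lipschitz gradient.
\item[(F3)] Let $u:\R^n\to\R$ be locally semiconvex and bounded below, and let
$$
u^\mu(x'):=\min_x\Big\{u(x)+\frac1{2\mu}\|x-x'\|^2\Big\}
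$$
be its Moreau envelope. Then $u^\mu\to u$ as $\mu\downarrow0$. Given $r$, for small $\mu$ the function $u^\mu$ has a Lipschitz gradient on $\B_r$. For $x'\in\B_r$ and $p=\nabla u^\mu(x')$, the unique minimizer is $x=x'-\mu p\in\B_{r+1}$, and $p\in\widehat\partial u(x)$.
\end{itemize}

\section{Regularity of Robustly Quasiconvex Envelopes}
In all the lemmas of this section, $X=\R^n$ with $n\ge2$, the function $\varphi$ satisfies (H1), and $u:=R_1\varphi$. The restriction of $\eta$ to a hyperplane of slope $p$ is denoted by
$$
G_p(h,h'):=\ip h{h'}-\ip ph\ip p{h'}.
$$
The criteria in \cite{BGJ121,BKT} compare a robustly quasiconvex function with its tangent hyperplane along chords. Along steeper segments the function may fall below that hyperplane. Our first lemma limits this fall when the function is an envelope. Since continuity is not yet known, it is stated for the lower semicontinuous hull $\bar u$ of $u$, which is also $1$-robustly quasiconvex.

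\begin{Lemma}\label{cut}
Let $r>0$, and let $C>0$ be a semiconcavity constant of $\varphi$ on $\B_{r+C_r+a_0}$. Let $x\in\B_r$, $z:=\bar u(x)$, $p\in\widehat\partial\bar u(x)$ and $\Pi:=z+\ip p{\cdot-x}$.
\begin{itemize}
\item[{\rm(a)}] If $\|p\|\le1$, then $\varphi\ge\Pi$ on $\R^n$.
\item[{\rm(b)}] If $(y,t)\in\epi\bar u$ and $t-z\le\|y-x\|$, then
$$
t\ge\Pi(y)-\frac C2\big((z-t)^2-\|y-x\|^2\big)_+.
$$
\item[{\rm(c)}] Suppose that $h\ne0$ and that, as $s\to0$ in $\R$, one has $y_s=x+sh+o(s)$ and $\bar u(y_s)=\Pi(y_s)+\frac{\kappa}2s^2+o(s^2)$. Then $\kappa\ge C\min\{G_p(h),0\}$.
\end{itemize}
\end{Lemma}
\begin{proof}
Put $P:=(x,z)$. By Lemma~\ref{chord} and the definition of a subgradient,
\begin{equation}\label{above}
Y=(y,t)\in\epi\bar u,\quad\eta(Y-P)\ge0\quad\Longrightarrow\quad t\ge\Pi(y).
\end{equation}
Since $n\ge2$, there is a unit vector $v\perp p$, and
\begin{equation}\label{poly}
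G_p(h+sv)=G_p(h)+2s\ip hv+s^2.
\end{equation}
If $G_p(h)>0$ and $\varphi(x+h)<\Pi(x+h)$, then the point $(x+h,\Pi(x+h)-\varepsilon)$ contradicts \eqref{above} for small $\varepsilon>0$. By \eqref{poly} and the continuity of $\varphi$, it follows that
\begin{equation}\label{cone}
G_p(h)\ge0\quad\Longrightarrow\quad\varphi(x+h)\ge\Pi(x+h).
\end{equation}
This proves (a). For $Y=(y,t)$, define
$$
\Theta(Y):=\Pi(y)-t+\frac C2\eta(Y-P),\qquad\mathcal O:=\{Y:\ z-t>\|y-x\|,\ \Theta(Y)>0\}.
$$
The set $\mathcal O$ is open, and $\epi\bar u$ is the closure of $\bigcup_kE_k$. In view of \eqref{above}, assertion (b) will follow once we show that no $E_k$ meets $\mathcal O$.

Suppose that $Y=(y,t)\in E_0\cap\mathcal O$, and put $h:=y-x$. Then $\varphi(y)\le t<\Pi(y)$, so $G_p(h)<0$ by \eqref{cone}. Applying \eqref{above} to $(y,z)\in E_0$ gives $\ip ph\le0$. Hence
$$
|\ip ph|<z-t\le C_r+a_0\quad\text{and}\quad\eta(Y-P)<G_p(h).
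$$
The polynomial \eqref{poly} has roots $s_-<0<s_+$. The points $y+s_\pm v$ are at distance $|\ip ph|$ from $x$, so they lie in $\B_{r+C_r+a_0}$. The function
$$
s\longmapsto(\varphi-\Pi)(y+sv)-\frac C2G_p(h+sv)
$$
is therefore concave on $[s_-,s_+]$. It is nonnegative at $s_\pm$ by \eqref{cone}, and hence at $0$. This gives $\Theta(Y)\le\frac C2(\eta(Y-P)-G_p(h))<0$, a contradiction.

Suppose now that $E_k\cap\mathcal O=\emptyset$ and that a chord with endpoints in $E_k$ meets $\mathcal O$. A component of the intersection is an open segment whose ends lie in $\partial\mathcal O\cap\epi\bar u$. At such an end $Y$, either $\Theta(Y)=0$, or $\eta(Y-P)=0$ and then $\Theta(Y)\le0$ by \eqref{above}. Since $\Theta$ is convex on the chord, $\Theta\le0$ on the component, which is absurd. This proves (b).

For (c), let $s\to0$ with its sign chosen so that $s\ip ph\le0$. Then (b) applies to $(y_s,\bar u(y_s))$, and we divide by $s^2$.
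\end{proof}

Convexification of robustly quasiconvex functions by increasing transformations was studied in \cite{BGJ12}. The next theorem provides such a transformation for the envelope from an assumption on $\varphi$ alone.

\begin{Theorem}\label{T1}
Let $X$ be a Hilbert space with $\dim X\ge2$, let $\alpha>0$, and let $\varphi$ satisfy {\rm(H1)}.
\begin{itemize}
\item[{\rm(a)}] For each $r>0$ there is $\gamma>0$ such that $\exp(\gamma R_\alpha\varphi)$ is convex on $\B_r$. In particular, $R_\alpha\varphi$ is Lipschitz and semiconvex on $\B_r$. All the constants depend only on $\alpha$, $r$ and the data.
\item[{\rm(b)}] If $\varphi$ is $C$-semiconcave on $X$, with $C>0$, then $\exp(C\alpha^{-2}R_\alpha\varphi)$ is convex on $X$.
\end{itemize}
\end{Theorem}
\begin{proof}
Each assertion is an inequality between at most three values of the envelope. By \eqref{scale} and Lemma~\ref{lam}, we may thus assume that $\alpha=1$ and $X=\R^n$, $n\ge2$.

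(a) Take $C$ as in Lemma~\ref{cut}, put $U:=e^{2C\bar u}$, and fix $y\in\B_r$. Let $x\in\B_r$ satisfy $d:=\bar u(x)-\bar u(y)>0$, and let $p\in\widehat\partial\bar u(x)$. Applying Lemma~\ref{cut}(b) to $(y,\bar u(x)-s)$ with $s:=\min\{d,1/C\}$, we get
$$
2C\ip p{x-y}\ge1-(1-Cs)^2\ge1-e^{-2Cd}.
$$
Multiplication by $U(x)$ gives
\begin{equation}\label{lower}
\ip{p'}{x-y}\ge U(x)-U(y)\quad\text{for all }p'\in\widehat\partial U(x).
\end{equation}
Consider the lower semicontinuous function $\Phi(x):=(U(x)-U(y))_+/\|x-y\|$ on $\B_r\setminus\{y\}$. We claim that $\ip\zeta{x-y}\ge0$ for all $\zeta\in\widehat\partial\Phi(x)$. If $\Phi(x)=0$, this holds because $\Phi$ vanishes on $]y,x]$ by quasiconvexity. If $\Phi(x)>0$, then $U=U(y)+\|\cdot-y\|\Phi$ near $x$, and the claim is \eqref{lower} for
$$
p'=\|x-y\|\zeta+\Phi(x)\frac{x-y}{\|x-y\|}.
$$
Now let $x_2\in\B_r\setminus\{y\}$ and $x_1\in\,]y,x_2[$. Set $\Phi$ equal to $+\infty$ outside a small closed neighborhood of $[x_2,x_1]$. Lemma~\ref{three} then shows that $\Phi(x_1)\le\Phi(x_2)$. When $U(y)\le U(x_2)$, this is the convexity inequality for $U$ on $[y,x_2]$. As $y$ is arbitrary, $U$ is convex on $\B_r$.

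In particular, $\bar u$ is continuous on $\R^n$. The convex set $\{u<t\}$ is dense in the open set $\{\bar u<t\}$, so the two sets coincide, and $u=\bar u$. Finally, apply the above on $\B_{r+1}$. There $U$ is convex and lies between two positive constants, so it is Lipschitz on $\B_r$. The logarithm is increasing and has bounded first and second derivatives on the range of $U$. Hence $u$ is Lipschitz and semiconvex on $\B_r$.

(b) By Lemma~\ref{cut}(c), $\nabla^2u(h)\ge-C\ip{\nabla u}h^2$ wherever $u$ has a second-order expansion. The locally semiconvex function $e^{Cu}$ is therefore convex by (F1).
\end{proof}

\medskip
We turn to the upper bound on second derivatives. In the remaining lemmas $\varphi$ satisfies (H1)--(H3). By convexity of the right-hand side,
\begin{equation}\label{super}
E_k\subset\{(y,t):t\ge L\|y\|-a_L\}\quad\text{for all $k$ and $L$}.
\end{equation}
Put $P_0:=(0,b)$ and $c':=c+1$. For $P=(x,z)$ and $\|p\|>1$, define
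\begin{align*}
\rho=\rho(P)&:=1+\tfrac12(a_2+b)^2-\tfrac12\eta(P-P_0),& m=m(p)&:=(\|p\|^2-1)^{-1/2},\\
\omega=\omega(P,p)&:=b+\ip px-z,&\sigma=\sigma(P,p)&:=1+m\omega.
\end{align*}
The function $\rho$ is concave on chords, and $\rho\ge1$ on every $E_k$ by \eqref{super} with $L=2$.

A unit vector $e$ with $\ip pe=1$ is called a \emph{null direction} for $p$. Given such an $e$, we write
$$
p=e+q/m,\qquad W:=\{e,q\}^\perp,
$$
where $q$ is a unit vector orthogonal to $e$. Then $G_p(e,h)=-\ip qh/m$. On the cone
$$
\mathcal T_p:=\{\xi:\ip p\xi>\|\xi\|\}
$$
we have $G_p(e,\xi)<0$. The vectors $\xi$ with $G_p(e,\xi)=-1$ are those of the form
\begin{equation}\label{coord}
\xi=mq+v+(t-1)e,\quad v\in W,\ t\in\R,\qquad\text{and then}\quad\ip p\xi=t,\quad G_p(\xi)=1+m^2+\|v\|^2-2t.
\end{equation}

A plain bound on the Hessian deteriorates, when carried along a null chord, by powers of the ratio between values of $m$. This is a problem because $m$ is unbounded as $\|p\|\downarrow1$. We carry the following conditions instead.

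\begin{Definition}
Let $\|p\|>1$, $\rho(P)\ge1$ and $\omega(P,p)\ge1$. At $(P,p)$, a quadratic form $Q$ is
\begin{enumerate}
\item \textbf{adapted} to a null direction $e$ if there are a linear functional $s$ on $W$, a vector $\xi\in\mathcal T_p$ and a number $\tau\ge0$ such that
\begin{equation}\label{A1}
Q(v+s(v)e)\le c\,\omega\|v\|^2\quad\forall v\in W,
\end{equation}
\begin{equation}\label{A2}
mQ(\xi-\tau e)+\frac\sigma\rho\,G_p(\xi)+\frac{\ip p\xi^2}{c'\sigma\rho^2}\le0;
\end{equation}
\item \textbf{ruled} if there are a null direction $e$ and $H\ge0$ such that $mQ(e,\cdot)=HG_p(e,\cdot)$, and \eqref{A1}, \eqref{A2} hold with $s=0$, $\tau=0$ and some $\xi\in\mathcal T_p$;
\item \textbf{basic} if it is ruled or equal to $c\,\omega\|\cdot\|^2$.
\end{enumerate}
\end{Definition}
Condition \eqref{A2} is homogeneous in $(\xi,\tau)$, so $\xi$ may be normalized as convenient. A ruled form satisfies $Q(v+te)=Q(v)$ for $v\in W$, and hence
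\begin{equation}\label{ruled}
Q(h)\le c\,\omega\,G_p(h)\quad\text{whenever }G_p(e,h)=0.
\end{equation}

\begin{Lemma}\label{basic}
A basic form is adapted to every null direction.
\end{Lemma}
\begin{proof}
Let $Q$ be ruled with direction $e_0$, and let $e\ne e_0$ be another null direction. Condition \eqref{A2} with $\tau=0$ does not involve $e$. Since $G_p(e_0,e)=\ip{e_0}e-1\ne0$, the equation $G_p(e_0,v+s(v)e)=0$ defines a linear functional $s$. As $G_p(v+s(v)e)=\|v\|^2$ for $v\in W$, \eqref{A1} follows from \eqref{ruled} for $e_0$.

Let $Q=c\,\omega\|\cdot\|^2$. Then \eqref{A1} holds with $s=0$. Take $t:=c'\sigma^2\rho$, $\tau:=t-1$ and $\xi:=mq+\tau e$. Since $\sigma\ge1+m$, \eqref{coord} shows that $\xi\in\mathcal T_p$, and the left-hand side of \eqref{A2} equals
\[
c\,m^3\omega+\frac\sigma\rho(1+m^2)-c'\sigma^3\le(c+1-c')\sigma^3=0.\qedhere
\]
\end{proof}

\begin{Definition}
Let $P=(x,u_k(x))$. A \textbf{representation} of $u_k$ at $x$ with slope $p$ consists of finitely many weights $w_j>0$ with sum $1$, points $P_j=(x_j,z_j)\in E_k$, and smooth functions $\psi_j$ defined near $x_j$, such that
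\begin{itemize}
\item[(R1)] $P=\sum w_jP_j$, $\ \sum w_j\rho(P_j)\le\rho(P)$, $\ \psi_j(x_j)=z_j=u_k(x)+\ip p{x_j-x}$ and $\nabla\psi_j(x_j)=p$;
\item[(R2)] $u_k(\sum w_jy_j)\le\sum w_j\psi_j(y_j)$ whenever each $y_j$ is close to $x_j$;
\item[(R3)] if $\|p\|>1$, then $\omega(P,p)\ge1$ and each $Q_j:=\nabla^2\psi_j(x_j)$ is basic at $(P_j,p)$.
\end{itemize}
\end{Definition}
By (R1), $\omega$ and $\sigma$ take the same values at $(P_j,p)$ as at $(P,p)$. If $T_j$ are linear maps with $\sum w_jT_j=I$, for instance $T_j=I$, then
\begin{equation}\label{support}
\psi(x+h):=\sum w_j\psi_j(x_j+T_jh)
\end{equation}
is an upper support of $u_k$ at $x$ with gradient $p$.

\begin{Lemma}\label{flat}
Suppose that $u_k$ has a representation at $x$ with slope $p$, $\|p\|>1$, and let $e$ be a null direction for $p$. Then $u_k$ has an upper support at $x$ with gradient $p$ whose Hessian at $x$ is adapted to $e$ at $(P,p)$.
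\end{Lemma}
\begin{proof}
Lemma~\ref{basic} provides $s_j,\xi_j,\tau_j$ for $Q_j$. Normalize them by $\ip p{\xi_j}=\rho_j:=\rho(P_j)$ and put $\zeta_j:=\xi_j-\tau_je$. Then \eqref{A2} reads
\begin{equation}\label{A2n}
mQ_j(\zeta_j)+\sigma g(\xi_j)+\frac1{c'\sigma}\le0,\qquad\text{where}\quad g(\xi):=\frac{G_p(\xi)}{\ip p\xi}=\frac{\|\xi\|^2}{\ip p\xi}-\ip p\xi.
\end{equation}
The function $g$ is sublinear on $\{\ip p\cdot>0\}$, and $g(e)=0$. By (R1), the vector
$$
\xi:=\sum w_j\xi_j+\Big(\rho-\sum w_j\rho_j\Big)e
$$
therefore satisfies $\ip p\xi=\rho$ and $g(\xi)\le\sum w_jg(\xi_j)<0$. Thus $\xi\in\mathcal T_p$, and $\zeta:=\sum w_j\zeta_j$ equals $\xi-\tau e$ for some $\tau\ge0$. Put $s:=\sum w_js_j$. Since $G_p(e,\zeta)<0$, we have $\R^n=\R e\oplus\R\zeta\oplus W$, and we may define linear maps $T_j$ by
$$
T_je:=e,\qquad T_j\zeta:=\zeta_j,\qquad T_j(v+s(v)e):=v+s_j(v)e\quad(v\in W).
$$
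Then $\sum w_jT_j=I$. The Hessian of \eqref{support} is $\sum w_jQ_j\circ T_j$. It satisfies \eqref{A1} and \eqref{A2}, as one sees by averaging \eqref{A1} and \eqref{A2n} over $j$.
\end{proof}

The next lemma is the key step. It shows that nothing is lost along a null chord.

\begin{Lemma}\label{null}
Let $e,q$ be orthogonal unit vectors, and let $P_i=(x_i,z_i)$, $i=1,2$, satisfy $P_2-P_1=l(e,1)$ with $l>0$. Let $0<m_1\le m_2$ and $p_i:=e+q/m_i$, with $\omega(P_i,p_i)\ge1$. Suppose that $\psi_i$ is smooth near $x_i$, that its graph lies in $E_k$, that $\psi_i(x_i)=z_i$ and $\nabla\psi_i(x_i)=p_i$, and that $Q_i:=\nabla^2\psi_i(x_i)$ is adapted to $e$ at $(P_i,p_i)$. For $w_1,w_2>0$ with sum $1$, put
$$
P=(x,z):=\sum w_iP_i,\qquad m:=\sum w_im_i,\qquad p:=e+q/m.
$$
Then $\omega(P,p)\ge1$, and there is a smooth function $\psi$ near $x$, with graph in $E_{k+1}$, such that $\psi(x)=z$, $\nabla\psi(x)=p$ and $Q:=\nabla^2\psi(x)$ is ruled at $(P,p)$.
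\end{Lemma}
\begin{proof}
The index $i$ refers to values at $(P_i,p_i)$, and $G_i:=G_{p_i}$. Put
$$
H:=(m_2-m_1)/l\ge0,\qquad N:=m(p,1),\qquad N_i:=m_i(p_i,1).
$$
Then $N_i=N+H(P_i-P)$ and $\eta(N,P_i-P)=\eta(P_i-P)=0$. Also $m\omega=\eta(N,P-P_0)$, and likewise at $P_i$. With $d_i:=\eta(P_i-P,P-P_0)$, it follows that $m_i\omega_i=m\omega+Hd_i$ and $\rho_i=\rho-d_i$. Since $\sum w_id_i=0$, we obtain
\begin{equation}\label{cons}
m\omega=\sum w_im_i\omega_i,\qquad\sigma=\sum w_i\sigma_i,\qquad\rho=\sum w_i\rho_i,\qquad\sigma_i+H\rho_i=\sigma+H\rho=:\beta.
\end{equation}
In particular, $\omega\ge1$ and $\beta>0$.

\medskip\noindent
\textbf{Step 1. Choice of $\xi$.} Take $s_i,\xi_i,\tau_i$ for $Q_i$, normalized as in \eqref{coord}, so that $\xi_i=m_iq+v_i+(t_i-1)e$. Put $\zeta_i:=\xi_i-\tau_ie$, $\theta_i:=t_i/\rho_i$ and $A_i:=m_iQ_i-HG_i$. Since $G_i(\zeta_i)=G_i(\xi_i)+2\tau_i$ and $H\tau_i\ge0$, \eqref{A2} and \eqref{cons} give
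$$
A_i(\zeta_i)+\beta\,\frac{G_i(\xi_i)}{\rho_i}+\frac{\theta_i^2}{c'\sigma_i}\le0.
$$
Set $\theta:=\sum w_i\theta_i>0$, $\bar v:=\sum w_iv_i$ and $\xi:=mq+\bar v+(\theta\rho-1)e$. The function $(y,t)\mapsto\|y\|^2/t$ is convex for $t>0$, so
$$
\frac{G_p(\xi)}\rho=\frac{1+m^2+\|\bar v\|^2}\rho-2\theta\le\sum w_i\frac{G_i(\xi_i)}{\rho_i}<0,\qquad\frac{\theta^2}\sigma\le\sum w_i\frac{\theta_i^2}{\sigma_i}.
$$
Hence $\xi\in\mathcal T_p$ and
\begin{equation}\label{key}
\sum w_iA_i(\zeta_i)+\beta\,\frac{G_p(\xi)}\rho+\frac{\theta^2}{c'\sigma}\le0.
\end{equation}

\medskip\noindent
\textbf{Step 2. Construction of $\psi$.} Define linear maps $T_1,T_2$ by
$$
T_ie:=0,\qquad T_i\xi:=\zeta_i,\qquad T_iv:=v+s_i(v)e\quad(v\in W).
$$
Checking on $e$, $\xi$ and $W$, we see that there is a linear functional $\kappa$ such that, for all $h$,
$$
h=\sum w_iT_ih+\kappa(h)e\quad\text{and}\quad G_1(e,T_1h)=G_2(e,T_2h).
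$$
The function
$$
\Delta(h_1,h_2):=\psi_2(x_2+h_2)-\psi_1(x_1+h_1)-\|le+h_2-h_1\|
$$
vanishes at the origin, and its differential there is $G_1(e,h_1)-G_2(e,h_2)$. Since $G_2(e,q)\ne0$, the implicit function theorem gives a smooth scalar function $\chi(h)=O(\|h\|^2)$ with $\Delta(T_1h,T_2h+\chi(h)q)=0$ for small $h$. Let $Y_1(h)$ and $Y_2(h)$ be the points of the graphs of $\psi_1$ and $\psi_2$ above $x_1+T_1h$ and $x_2+T_2h+\chi(h)q$. They span a null chord, so for small $h$
$$
Y(h):=\Big(w_1-\frac{\kappa(h)}l\Big)Y_1(h)+\Big(w_2+\frac{\kappa(h)}l\Big)Y_2(h)\in E_{k+1}.
$$
The first component of $Y(h)$ is $x+h+O(\|h\|^2)$. Thus $Y$ parametrizes the graph of a smooth function $\psi$ near $x$, with $\psi(x)=z$.

\medskip\noindent
\textbf{Step 3. Derivatives of $\psi$.} The function $\Xi(Y):=-2\eta(N,Y-P)-H\eta(Y-P)$ is affine on null chords, and $\Xi(P_i+V)=-2\eta(N_i,V)-H\eta(V)$. Hence $\Xi(Y_i(h))=A_i(T_ih)+o(\|h\|^2)$, and so
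$$
\Xi\big(x+h,\psi(x+h)\big)=\sum w_iA_i(T_ih)+o(\|h\|^2).
$$
Comparing terms of first and second order, we find that $\nabla\psi(x)=p$ and
\begin{equation}\label{hess}
mQ-HG_p=\sum w_i\,A_i\circ T_i.
\end{equation}
Since $T_ie=0$, this gives $mQ(e,\cdot)=HG_p(e,\cdot)$. For $v\in W$, by \eqref{A1} and \eqref{cons}, it gives
$$
mQ(v)=\sum w_im_iQ_i(v+s_i(v)e)\le c\,m\omega\|v\|^2.
$$
Finally, evaluate \eqref{hess} at $\xi$ and insert the result in \eqref{key}. As $\beta/\rho-H=\sigma/\rho$ and $\theta=\ip p\xi/\rho$, we obtain \eqref{A2} with $\tau=0$.
\end{proof}

\begin{Lemma}\label{rep}
For every $k$, the function $u_k$ is continuous, $E_k=\epi u_k$, and $u_k$ has a representation at every point.
\end{Lemma}
\begin{proof}
If a chord through $(x,z)$ has an endpoint $(y,t)\in E_k$, then $2\|y\|-a_2\le t\le z+\|y-x\|$. So the endpoints remain bounded when $(x,z)$ does. By compactness and induction, each $E_k$ is closed. Being stable under upward translations, it equals $\epi u_k$, and $u_k$ is lower semicontinuous. Upper semicontinuity follows from \eqref{support} once representations exist.

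For $k=0$, (H3) gives a representation with one term. Assume the lemma for $k$, and let $P=(x,z)$ with $z=u_{k+1}(x)$. If $z=u_k(x)$, a representation of $u_k$ at $x$ is also one of $u_{k+1}$. Otherwise $P=w_1P_1+w_2P_2$ lies inside a chord with endpoints $P_i=(x_i,z_i)\in E_k$, where $z_1\le z_2$. Shorten the chord until its endpoints are the points of $E_k$ nearest to $P$ on either side. Then $z_i=u_k(x_i)$, because $u_k$ is continuous. Write $x_2-x_1=le$ with $l>0$ and $\|e\|=1$. Take representations of $u_k$ at $x_i$, with slopes $p_i$, and upper supports $\psi_i$ given by \eqref{support}.

The point $(x_1,z_1,x_2,z_2,w_2)$ is a local solution of the smooth problem of minimizing $(1-w)t_1+wt_2$ over $(y_1,t_1,y_2,t_2,w)$, subject to
$$
(1-w)y_1+wy_2=x,\qquad\psi_1(y_1)\le t_1,\qquad\psi_2(y_2)\le t_2,\qquad t_2-t_1\le\|y_2-y_1\|.
$$
The equality constraint has a surjective differential. Moving $(t_1,t_2)$ in the direction $(2,1)$ preserves it and strictly improves the three inequalities. The Mangasarian--Fromovitz condition therefore holds, and there are multipliers $p\in\R^n$ and $\nu_1,\nu_2,\nu\ge0$ for these constraints, with $\nu=0$ unless the chord is null. The stationarity equations can be written as
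\begin{equation}\label{KKT}
\nu_1=w_1-\nu,\qquad\nu_2=w_2+\nu,\qquad w_i(p-e)=\nu_i(p_i-e),\qquad z_2-z_1=l\ip pe.
\end{equation}

\medskip\noindent
\textbf{Case 1.} The chord is not null.

\noindent
Then $p_1=p_2=p$, and $P_1,P_2$ lie on the hyperplane of slope $p$ through $P$. Take the union of the two representations, with their weights multiplied by $w_1$ and $w_2$. Condition (R1) holds because $\rho$ is concave on the chord. Condition (R2) holds because any two points close to $P_1$ and $P_2$ still span a chord. Condition (R3) is inherited.

\medskip\noindent
\textbf{Case 2.} The chord is null and $p\ne e$.

\noindent
Then $\ip pe=1$, so $\|p\|>1$ and $p=e+q/m$ as above. By \eqref{KKT}, $\nu_i>0$ and $p_i=e+q/m_i$ with $m_i:=m\nu_i/w_i$. Moreover, $m_1\le m_2$ and $\sum w_im_i=m$. Replace the $\psi_i$ by the upper supports of Lemma~\ref{flat}. Lemma~\ref{null} then gives a representation with one term.

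\medskip\noindent
\textbf{Case 3.} The chord is null and $p=e$.

\noindent
Then $p_2=e$, since $\nu_2>0$. For some $K>0$ and all small $h$, the points
$$
\big(x_1,\,z_1+K\|h\|^2\big)\quad\text{and}\quad\big(x_2+h,\,z_2+\ip eh+K\|h\|^2\big)
$$
lie in $E_k$, and they span a chord. Hence $u_{k+1}(x+w_2h)\le z+\ip e{w_2h}+K\|h\|^2$. This gives a representation with one term and slope $e$, for which (R3) is void.
\end{proof}

The last lemma converts \eqref{A2} into an upper bound when the lower bound of Lemma~\ref{cut}(c) nearly holds. It is essential that the resulting constant stays bounded as $\|p\|\downarrow1$.

\begin{Lemma}\label{alg}
Let $Q$ be basic at $(P,p)$, let $C\ge0$ and $0<\delta\le\min\{1,(2c'm\sigma\rho^2)^{-1}\}$, and suppose that
\begin{equation}\label{lb}
Q(h)\ge C\min\{G_p(h),0\}-\delta\|h\|^2\quad\forall h\in\R^n.
\end{equation}
Then $Q\le K\|\cdot\|^2$, where $K$ depends only on $c$ and on upper bounds for $C$, $\|p\|$, $\omega$ and $\rho$.
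\end{Lemma}
\begin{proof}
Only ruled forms need to be considered. Take $e,H,\xi$ from the definition, with $\xi$ written as in \eqref{coord}. Then $\|\xi\|<t$, $-2t\le G_p(\xi)<0$ and $m^2+\|v\|^2<2t$. Put $\varepsilon:=(c'\sigma\rho^2)^{-1}$ and $B:=\sigma+mC$, so that $m\delta\le\varepsilon/2$. By \eqref{lb} and \eqref{A2},
$$
-2mCt-\tfrac12\varepsilon t^2\le mQ(\xi)\le2\sigma t-\varepsilon t^2.
$$
Hence $\varepsilon t\le4B$. Next, $mQ(\xi+se)=mQ(\xi)-2sH$ for all $s\in\R$. Apply \eqref{lb} to $\xi+te$, which has norm less than $2t$ and satisfies $G_p(\xi+te)\ge-4t$. We get
$$
-4mCt-2\varepsilon t^2\le2\sigma t-\varepsilon t^2-2tH,
$$
and so $H\le4B$. The vector $h_*:=q+v/m=(\xi-(t-1)e)/m$ thus satisfies
$$
m^2\|h_*\|^2\le2t,\qquad m^3Q(h_*)=mQ(\xi)+2(t-1)H\le10Bt.
$$
Put $\Lambda:=\|p\|+\omega+C$. Since $1/m<\|p\|$, we have $\sigma\le B\le m\Lambda$, and therefore $t\le4B/\varepsilon\le4c'\rho^2\Lambda^2m^2$. The powers of $m$ cancel:
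$$
\|h_*\|^2\le8c'\rho^2\Lambda^2,\qquad Q(h_*)\le40c'\rho^2\Lambda^3.
$$
Any unit vector can be written as $h=\ip qh h_*+h'$, with $h'\perp q$ and $\|h'\|\le1+\|h_*\|$. By \eqref{ruled}, $Q(h')\le c\,\omega\|h'\|^2$. By \eqref{lb}, the form $\widetilde Q:=Q+(C\|p\|^2+1)\|\cdot\|^2$ is positive semidefinite. Hence $Q(h)\le\widetilde Q(h)\le2\widetilde Q(h_*)+2\widetilde Q(h')$, which is bounded as required.
\end{proof}

\begin{Theorem}\label{T2}
Let $X$ be a Hilbert space with $\dim X\ge2$, let $\alpha>0$, and let $\varphi$ satisfy {\rm(H1)--(H3)}. Then $R_\alpha\varphi$ is Fr\'echet differentiable on $X$, and its gradient is Lipschitz on every ball $\B_r$. The Lipschitz constant depends only on $\alpha$, $r$ and the data, and not on the dimension.
\end{Theorem}
\begin{proof}
By Theorem~\ref{T1} and (F2), it suffices to prove semiconcavity on $\B_r$ with such a constant. By \eqref{scale} and Lemma~\ref{lam}, we may assume that $\alpha=1$ and $X=\R^n$, $n\ge2$. Call a quantity \emph{controlled} if it is bounded in terms of $r$ and the data. Let $L$ be a controlled Lipschitz constant of $u$ on $\B_{r+1}$, and let $C$ be a controlled constant in Lemma~\ref{cut} for the radius $r+1$. Recall that $u=\bar u$.

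Take a small $\mu$ as in (F3). Let $x'\in\B_r$ be a point where $\nabla u^\mu$ is differentiable, and put
$$
p:=\nabla u^\mu(x'),\qquad M:=\nabla^2u^\mu(x'),\qquad x:=x'-\mu p,\qquad\Pi:=u(x)+\ip p{\cdot-x}.
$$
Then $\|p\|\le L$ and $M\le I/\mu$. We shall find a controlled $K$ with $M\le KI$. Since almost every $x'$ is of this kind, $u^\mu$ is then $K$-semiconcave on $\B_r$, and the theorem follows by letting $\mu\downarrow0$.

For $0<\lambda<\mu$, put $M_\lambda:=M(I-\lambda M)^{-1}\ge M$. Given $h$, let $\xi:=(I-\lambda M)^{-1}h$. Then
\begin{align}
u(x+h)&\ge u^\mu(x'+\xi)-\frac1{2\mu}\|\mu p+\lambda M\xi\|^2\notag\\
&=\Pi(x+h)+\frac12\Big(M(\xi)-\frac{\lambda^2}\mu\|M\xi\|^2\Big)+o(\|h\|^2)\notag\\
&\ge\Pi(x+h)+\frac12M_\lambda(h)+o(\|h\|^2).\label{jet}
\end{align}
Put $\Gamma:=C\min\{G_p,0\}$. We claim that, for every $\delta>0$ and all $\lambda$ close enough to $\mu$,
\begin{equation}\label{near}
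M_\lambda(h)\ge\Gamma(h)-\delta\|h\|^2\quad\forall h\in\R^n.
\end{equation}
Fix $\xi$, and let $h_0:=(I-\mu M)\xi$ and $p_s:=\nabla u^\mu(x'+s\xi)$. The minimizer associated with $x'+s\xi$ is $y_s=x+s\xi-\mu(p_s-p)=x+sh_0+o(s)$. From $u(y_s)=u^\mu(x'+s\xi)-\frac\mu2\|p_s\|^2$ we get
$$
u(y_s)-\Pi(y_s)=\frac{s^2}2M(\xi)-\frac\mu2\|p_s-p\|^2+o(s^2)=\frac{s^2}2\ip{M\xi}{h_0}+o(s^2).
$$
Lemma~\ref{cut}(c) yields $\ip{M\xi}{h_0}\ge\Gamma(h_0)$, which is also true when $h_0=0$. With $v:=(\mu-\lambda)M\xi$ and $h:=(I-\lambda M)\xi=h_0+v$, it follows that
$$
M_\lambda(h)=\ip{M\xi}h\ge\Gamma(h-v)+\frac{\|v\|^2}{\mu-\lambda}\ge\Gamma(h)-C(1+L^2)\big(2\|h\|\|v\|+\|v\|^2\big)+\frac{\|v\|^2}{\mu-\lambda}.
$$
Young's inequality gives \eqref{near}. We now consider two cases.

\medskip\noindent
\textbf{Case 1.} $\quad\|p\|\le1$

\noindent
By Lemma~\ref{cut}(a), $\varphi\ge\Pi$. By (H2), the set $S:=\{\varphi=\Pi\}$ is compact and lies in a ball of controlled radius. We have $x\in\conv S$. Otherwise some affine function $\ell$ is positive at $x$ and negative on $S$. On $\{\ell\ge0\}$ the function $\varphi-\Pi$ is continuous, positive and superlinear, so $\Pi+\varepsilon\ell\le\varphi$ on $\R^n$ for small $\varepsilon>0$. Then $\Pi+\varepsilon\ell\le u$, contrary to $u(x)=\Pi(x)$.

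By (H1), there is a controlled $K$ such that $(\varphi-\Pi)(y+h)\le\frac K2\|h\|^2$ for $y\in S$ and $\|h\|\le1$. Since $u-\Pi$ is quasiconvex and $x+h\in\conv(S+h)$, we obtain $(u-\Pi)(x+h)\le\frac K2\|h\|^2$. By \eqref{jet}, $M\le M_\lambda\le KI$.

\medskip\noindent
\textbf{Case 2.} $\quad\|p\|>1$

\noindent
Let $\delta\in\,]0,1/3[$, choose $\lambda$ as in \eqref{near}, and put $f(x+h):=\Pi(x+h)+\frac12(M_\lambda-\delta I)(h)$. By \eqref{jet}, $u-f$ has a strict local minimum at $x$. By Dini's theorem, $u_k\to u$ locally uniformly. Hence, for large $k$, the function $u_k-f$ has a local minimum at a point $y^k$, with $y^k\to x$. Take a representation of $u_k$ at $y^k$ by Lemma~\ref{rep}. Comparing $f$ with \eqref{support}, we see that its slope is $p^k:=\nabla f(y^k)$, which tends to $p$. By (R2),
\begin{equation}\label{compare}
(M_\lambda-\delta I)\Big(\sum w_jh_j\Big)\le\sum w_jQ_j(h_j)\quad\text{for all vectors }h_j.
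\end{equation}
Take only one $h_j$ nonzero, and use \eqref{near} and $w_j\le1$. For large $k$ and all $j$, we find
$$
Q_j\ge w_j(M_\lambda-\delta I)\ge\Gamma-2\delta\|\cdot\|^2\ge C\min\{G_{p^k},0\}-3\delta\|\cdot\|^2.
$$
For large $k$ we also have $y^k\in\B_{r+1}$ and $1<\|p^k\|\le L+1$. The points $P_j$ lie on the hyperplane of slope $p^k$ through $(y^k,u_k(y^k))$, so \eqref{super}, used with $L+2$, shows that their norms are controlled. Thus $\rho(P_j)$ and $\omega(P_j,p^k)$ are controlled, independently of $\delta$. Moreover, $m(p^k)\to m(p)$. If $\delta$ was chosen small enough in terms of $m(p)$ and these bounds, then for large $k$ Lemma~\ref{alg} applies to every $Q_j$, with $3\delta$ in place of $\delta$. It gives $Q_j\le KI$ with $K$ controlled. Taking all the $h_j$ equal in \eqref{compare}, we conclude that $M\le M_\lambda\le(K+1)I$.
\end{proof}

We give two consequences. The first concerns the whole-space version of the obstacle problem of \cite{BGJ13}.

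\begin{Corollary}
Let $n\ge2$ and $\alpha>0$, and let $\varphi:\R^n\to\R$ satisfy {\rm(H1)--(H3)}. Then $u=R_\alpha\varphi$ belongs to $W^{2,\infty}_{\rm loc}(\R^n)$ and
$$
\min\{\varphi-u,\ L_\alpha(\nabla u,\nabla^2u)\}=0\quad\text{almost everywhere}.
$$
\end{Corollary}
\begin{proof}
Only the equation remains to be checked, and we may take $\alpha=1$. Let $u$ be twice differentiable at $x$. Lemma~\ref{cut}(c) gives $L_1\ge0$ at $x$. Suppose that $u(x)<\varphi(x)$. Let $f$ be the second-order Taylor polynomial of $u$ at $x$ minus $\frac\delta2\|\cdot-x\|^2$, and take local minimizers $y^k\to x$ of $u_k-f$ as above. For large $k$, the point $(y^k,u_k(y^k))$ lies in $E_k\setminus E_0$, and hence inside a chord contained in $E_k$. The unit horizontal direction $e^k$ of this chord satisfies $|\ip{\nabla f(y^k)}{e^k}|\le1$ and $\ip{\nabla^2f\,e^k}{e^k}\le0$. Passing to a subsequence gives $L_1\le\delta$ at $x$, and $\delta>0$ is arbitrary.
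\end{proof}

The second is an analogue of the Lasry--Lions regularization \cite{LL} which keeps the robustness constant.

\begin{Corollary}
Let $X$ be a Hilbert space with $\dim X\ge2$, let $\alpha,\varepsilon>0$, and let $f:X\to\R$ be Lipschitz and $\alpha$-robustly quasiconvex. Then there is a Fr\'echet differentiable, $\alpha$-robustly quasiconvex function $u$, with gradient Lipschitz on bounded sets, such that $f\le u\le f+\varepsilon(1+\|\cdot\|^2)$.
\end{Corollary}
\begin{proof}
The function $g:=\inf_x\{f(x)+\|x-\cdot\|^2/(2\mu)\}$ is Lipschitz and semiconcave, and $f-\varepsilon\le g\le f$ for small $\mu>0$. Hence $\varphi:=g+\varepsilon(1+\|\cdot\|^2)$ satisfies (H1)--(H3) and $f\le R_\alpha\varphi\le\varphi$. Apply Theorem~\ref{T2}.
\end{proof}

\begin{Remark}
The following examples show that Theorem~\ref{T2} is sharp in three respects. In each of them $\varphi$ is $C^\infty$ and satisfies (H1)--(H3).
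\begin{itemize}
\item[(a)] \emph{The envelope need not be $C^2$.} For $\varphi(x)=(\|x\|^2-1)^2$, every quasiconvex minorant is nonpositive on $\B_1$. So, for every $\alpha$, the envelope is the convex function $(\|x\|^2-1)_+^2$.
\item[(b)] \emph{Dimension one must be excluded.} Let $u(x)$ equal $x^2/2$ for $x\le2$, $x$ for $2\le x\le5$, and $x+(x-5)^2/2$ for $x\ge5$. This function is $1$-robustly quasiconvex. Gluing the two quadratic polynomials by a smooth partition of unity on $[2,5]$ gives $\varphi\ge u$, with equality outside $]2,5[$. Since $(2,2)$ and $(5,5)$ span a chord, $R_1\varphi=u$, which has a corner at $2$.
\item[(c)] \emph{The value $\alpha=0$ must be excluded.} In any dimension, let $u(x)$ equal $\|x\|^2$ for $\|x\|\le1$, $1$ for $1\le\|x\|\le2$, and $1+(\|x\|-2)^2$ for $\|x\|\ge2$. Gluing the first and last expressions in the same way gives $\varphi\ge u$ with $R_0\varphi=u$. This function is not differentiable on the unit sphere.
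\end{itemize}
\end{Remark}

\section{Conclusions}
On a Hilbert space of dimension at least two and for every $\alpha>0$, the robustly quasiconvex envelope of a function satisfying (H1) is, on each ball, a positive multiple of the logarithm of a convex function. Under (H1)--(H3) it has a Lipschitz gradient on bounded sets, with bounds independent of the dimension. This is the same regularity as that of the convex envelope of a smooth function, and it fails both in one variable and for the ordinary quasiconvex envelope. We have not determined whether (H3) can be removed. Regularity on bounded domains, where the boundary data play a role, and for non-Hilbertian norms is also left for further study.

\end{document}
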